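\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\II}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Universality of cross-conformal predictive systems without randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Split conformal and cross-conformal predictive systems are known to be universal
  if the conformity measure is given an auxiliary uniform random number with every observation.
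  In this paper we determine exactly how much of this randomization is needed.
  Split conformal predictive systems cannot do without it.
  Cross-conformal predictive systems can:
  with deterministic conformity measures they are universal
  if and only if both the number of folds and their size tend to infinity.
  We also find the price of determinism, to within a constant factor.
  For $n$ observations and $K$ folds,
  it adds $1/K+K/n$ to the minimax excess continuous ranked probability score over H\"older classes,
  and so about $\sqrt n$ folds is an optimal choice.
\end{abstract}

\section{Introduction}

Conformal predictive systems \cite{Vovk/etal:2019}
turn conformal p-values into a distribution function for the label of a test object.
Vovk, Petej, Nouretdinov, Manokhin, and Gammerman \cite{source}
studied two versions that are cheap to compute,
split conformal predictive systems (SCPS) and cross-conformal predictive systems (CCPS).
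Their main theoretical result \cite[Theorem~3]{source} is that both classes are universal:
each contains a system that approaches the true conditional distribution of the label
for any distribution of IID observations.

This result requires an extension of the definitions.
Every observation is supplied with its own uniformly distributed random number,
which the conformity measure uses for breaking ties.
The same extension is made in Vovk's universality theorem for full conformal prediction
\cite[Theorem~31]{Vovk:2019} (see also \cite{Vovk:2022}),
from which the result is derived.
Related results on rates of convergence, such as those in \cite{Vovk/etal:calibrators} and \cite{Freitas/etal:2026},
avoid ties by continuity assumptions.
As far as we know, it has not been settled whether universality holds
for the systems as originally defined, with deterministic conformity measures.

Our first goal is to answer this question for every degree of randomization and every number of folds.
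Suppose that for $n$ training observations we use $K_n$ folds
and random numbers whose distribution has largest atom $\lambda_n$;
thus $\lambda_n=0$ in \cite{source}, and $\lambda_n=1$ means no randomization.
Our main result, Theorem~\ref{thm:main}, says that SCPS are universal if and only if $\lambda_n\to0$,
and that CCPS are universal if and only if
\begin{equation}\label{eq:criterion}
  \lambda_n\left(\frac{1}{K_n}+\frac{K_n}{n}\right)\to0.
\end{equation}
For $\lambda_n=0$ this is the theorem of \cite{source}.
For $\lambda_n=1$ it shows that the assumption of randomization
can be dropped from the cross-conformal half of that theorem but not from the split half.
The condition then reads $K_n\to\infty$ and $K_n/n\to0$,
like Stone's \cite{Stone:1977} condition on the number of nearest neighbours;
it excludes both ten-fold and leave-one-out CCPS.

Our second goal is to show that the expression in parentheses in \eqref{eq:criterion}
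is also the right quantitative one.
Pic et al.\ \cite{Pic/etal:2023} found the minimax rate of convergence
for the continuous ranked probability score (CRPS) over H\"older classes
when all prediction methods are allowed.
Theorem~\ref{thm:minimax} shows that restricting attention to deterministic $K$-fold CCPS
adds $1/K+K/n$ to this rate, with matching upper and lower bounds.
(The smaller of these two addends appears, for a different reason,
in the coverage bound of Barber et al.\ \cite{Barber/etal:2021}.)

It has been known since Dvoretzky, Wald, and Wolfowitz \cite{DWW:1951}
that atoms are the obstacle to eliminating randomization from statistical procedures;
Noarov and Roth \cite{Noarov/Roth:2026} have recently overcome this obstacle for multicalibration.
Extracting random numbers from the input is also a familiar idea (see, e.g., \cite{Goldreich/Wigderson:2002}).
We apply it to the histogram conformity measure of \cite{Vovk:2019}.
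In our problem, however, extraction alone cannot succeed,
since all copies of an atom in a calibration sequence receive the same score, however it is computed.
What helps CCPS is that different folds can put the atom in different places.

Section~\ref{sec:systems} contains the definitions.
In Section~\ref{sec:histogram} we construct our conformity measure and prove a finite-sample bound for it,
and in Section~\ref{sec:gaps} we show how atoms damage predictive distributions.
These two ingredients are combined in Section~\ref{sec:universality} to prove the main result.
Section~\ref{sec:CRPS} is about optimal rates,
Section~\ref{sec:validity} discusses what happens to validity,
and Section~\ref{sec:conclusion} lists some open questions.

\section{Split and cross-conformal predictive systems}
\label{sec:systems}

The \emph{object space} $\mathbf X$ is a standard Borel space with at least two points,
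and an \emph{observation} is a pair $z=(x,y)\in\mathbf Z:=\mathbf X\times\R$.
(The object space is introduced in \cite{source} as an arbitrary measurable space,
but \cite[Theorem~31]{Vovk:2019}, on which its universality theorem rests, assumes it to be standard Borel.)
The training observations $z_1,\dots,z_n$ and the test observation $z_{n+1}$
are drawn independently from a probability measure $P$ on $\mathbf Z$,
and $\tau$ is drawn independently of them from the uniform measure $U$ on $[0,1]$.
An \emph{atom} of $P$ is a point $z$ with $p_z:=P(\{z\})>0$.
We write $a\lesssim b$, or $b\gtrsim a$, if $a\le cb$ for an absolute constant $c>0$,
and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

A \emph{split conformity measure} is a measurable extended real-valued function $A(D,z)$
of a finite sequence $D$ of observations and an observation $z$.
As in \cite{source}, we use only those that are \emph{isotonic}
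($A(D,(x,y))$ is increasing in $y$, in the wide sense)
and \emph{balanced} (the convex hull of $A(D,(x,\R))$ is the same for all $x$).
If the order of $D$ is irrelevant, $A$ is a \emph{cross-conformity measure}.

For $S\subset\{1,\dots,n\}$, let $z_{-S}$ be the training sequence with the $z_i$, $i\in S$, removed.
Given a test object $x$, set
\[
  N_S^<(y):=\left|\left\{i\in S\mid A(z_{-S},z_i)<A(z_{-S},(x,y))\right\}\right|,
\]
and define $N_S^\le(y)$ in the same way with $\le$ in place of $<$.
The SCPS with calibration set $S=\{m+1,\dots,n\}$, where $0<m<n$, is
\begin{equation}\label{eq:SCPS}
  Q(z_1,\dots,z_n,(x,y),\tau):=\frac{(1-\tau)N_S^<(y)+\tau N_S^\le(y)+\tau}{|S|+1}.
\end{equation}
Its value at $(x,y)=z_{n+1}$ is distributed as $U$ (see \cite[Section~3]{source}).
For a CCPS, $\{1,\dots,n\}$ is split into $K\in\{2,\dots,n\}$ \emph{folds} $S_1,\dots,S_K$
whose sizes differ by at most 1, $A$ is a cross-conformity measure, and
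\begin{equation}\label{eq:CCPS}
  Q(z_1,\dots,z_n,(x,y),\tau):=\frac{(1-\tau)\sum_kN_{S_k}^<(y)+\tau\sum_kN_{S_k}^\le(y)+\tau}{n+1}.
\end{equation}
We regard the folds as fixed; a random split independent of the data reduces to this case by conditioning.
Notice that $n/(2K)\le|S_k|\le2n/K$ and $n-|S_k|\ge n/3$.

Randomization is introduced as in \cite[Section~9]{Vovk:2019}, except that we allow any distribution.
Each object $x_i$, $i=1,\dots,n+1$, is replaced by the \emph{extended object} $(x_i,\omega_i)$,
where the $\omega_i$ are drawn from a probability measure $\mu_n$ on $[0,1]$
independently of each other and of everything else.
The definitions above are then applied to the object space $\mathbf X\times[0,1]$.
Set
\[
  \lambda_n:=\max_{\omega\in[0,1]}\mu_n(\{\omega\}).
\]
For example, $b$ random bits per observation give $\lambda_n=2^{-b}$.
If $\lambda_n=1$, the $\omega_i$ can be ignored, and we call the system \emph{deterministic}.

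\begin{definition}[\cite{Vovk:2019,source}]\label{def:consistency}
  Let $Q_n(y):=Q(z_1,\dots,z_n,(x_{n+1},y),\tau)$,
  and let $\bar Q_n$ be the measure on $\R$ with $\bar Q_n((u,v])=Q_n(v+)-Q_n(u+)$.
  The system $Q$ is \emph{consistent} for $P$ if
  \[
    \int f\dd\bar Q_n-\Expect(f(y_{n+1})\mid x_{n+1})\to0
  \]
  in probability for each bounded continuous $f:\R\to\R$.
  A class of systems is \emph{universal} if one of its members is consistent for all $P$.
\end{definition}

\section{Rotated histogram conformity measures}
\label{sec:histogram}

There is no randomization in this section.
Fix a Borel injection $\phi:\mathbf X\to[0,1)$
and a measurable partition $\BB=(B_1,\dots,B_M)$ of $\mathbf X$.
The sets $C=B_j\times\R$ will be called \emph{cells}.
Let $\prec$ be the linear order on $\mathbf Z$ that compares observations $(x,y)$
first by the number of their cell, then by $y$, and finally by $\phi(x)$.

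For a sequence $D$ and an observation $z$,
let $l$ and $r$ be the numbers of elements of $D$ that are $\prec z$ and $\preceq z$, respectively,
and let $\theta_D(z)$ be the fractional part of $(l+r)/\sqrt2$.
These counts run over all cells.
Let $\hat G_D^-(z)$ and $\hat G_D^+(z)$ be the fractions of elements that are $\prec z$ and $\preceq z$
among the elements of $D$ lying in the cell of $z$.
The \emph{rotated histogram conformity measure} is
\begin{equation}\label{eq:A}
  A_{\BB}(D,z):=(1-\theta_D(z))\,\hat G_D^-(z)+\theta_D(z)\,\hat G_D^+(z).
\end{equation}
If the cell of $z=(x,y)$ contains no elements of $D$, we set $A_\BB(D,z):=\II_{\{y\ge0\}}$.

This is a cross-conformity measure.
It is isotonic since $\hat G_D^+(z)\le\hat G_D^-(z')$ for $z\prec z'$ in the same cell,
and it is balanced since $A_\BB(D,(x,\cdot))$ always has minimum 0 and maximum 1.
It is also computationally efficient.
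A rank in $z_{-S_k}$ is a rank in the whole training sequence minus a rank in the $k$th fold,
and so after $O(n\log n)$ comparisons and arithmetic operations
each value \eqref{eq:CCPS} can be found in $O(K\log n)$ further operations.

From now on we ignore cells of probability zero.
Let $F_\BB(\cdot\mid x)$ be the conditional distribution function of the label
given that the object is in the same $B_j$ as $x$, and let
\[
  \kappa:=\sum_C\max_{z\in C}p_z\in[0,1]
\]
be the total mass obtained by taking the heaviest atom of each cell.
The next theorem is stated for an arbitrary set of folds, which will allow us to apply it to SCPS as well.

\begin{theorem}\label{thm:upper}
  Let $A=A_\BB$, $\KK\subseteq\{1,\dots,K\}$, and $w:=\sum_{k\in\KK}|S_k|/n$.
  For any $P$ there is a random variable $\epsilon\ge0$ such that
  \begin{equation}\label{eq:epsilon}
    \Expect\epsilon^2\lesssim\frac Mn+\kappa\left(\frac1K+\frac Kn\right)
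  \end{equation}
  and, almost surely, for the test object $x=x_{n+1}$ and all $y\in\R$,
  \begin{equation}\label{eq:sandwich}
    wF_\BB(y-\mid x)-\epsilon
    \le\frac1n\sum_{k\in\KK}N^<_{S_k}(y)
    \le\frac1n\sum_{k\in\KK}N^\le_{S_k}(y)
    \le wF_\BB(y\mid x)+\epsilon.
  \end{equation}
\end{theorem}

When $\KK$ contains all folds, \eqref{eq:sandwich} shows that the CCPS satisfies, for all $y$ and all $\tau$,
\begin{equation}\label{eq:sandwich-Q}
  F_\BB(y-\mid x_{n+1})-\epsilon'\le Q_n(y)\le F_\BB(y\mid x_{n+1})+\epsilon',
\end{equation}
where $\epsilon':=\epsilon+1/n$.
Taking $K=2$ and letting $\KK$ consist of the calibration set, so that $w\ge1/2$,
we obtain \eqref{eq:sandwich-Q} with $\epsilon':=2\epsilon+2/n$ for the SCPS with $m=\lfloor n/2\rfloor$.
In both cases $\epsilon'$ satisfies \eqref{eq:epsilon}.

The proof uses two lemmas, of which the first is standard.

\begin{lemma}\label{lem:empirical}
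  If $(a_k,\zeta_k)$ are finitely many independent random elements of $\R^2$ with $\Expect a_k^2<\infty$, then
  \[
    \Expect\sup_t\Bigl(\sum_k\bigl(a_k\II_{\{\zeta_k\le t\}}-\Expect a_k\II_{\{\zeta_k\le t\}}\bigr)\Bigr)^2
    \le16\sum_k\Expect a_k^2.
  \]
\end{lemma}

\begin{proof}
  By symmetrization, the left-hand side is at most
  $4\Expect\sup_t(\sum_k\sigma_ka_k\II_{\{\zeta_k\le t\}})^2$, where the $\sigma_k$ are independent random signs.
  Condition on the pairs and order them by $\zeta_k$.
  The sums become values of a martingale, and Doob's $L^2$ inequality gives the bound.
\end{proof}

An \emph{arc} is a connected subset $J$ of the circle $\R/\mathbb Z$, and $|J|$ is its length.
Real numbers are reduced modulo 1 when compared with arcs.

\begin{lemma}\label{lem:rotation}
  Let $\xi_1,\dots,\xi_s$, $s\ge1$, be independent and take values $0,1,2$ with probabilities $q_0,q_1,q_2$.
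  If $\gamma:=q_0q_1+q_1q_2+q_0q_2>0$, then, for every arc $J$,
  \[
    \left|\Prob\left(\frac{\xi_1+\dots+\xi_s}{\sqrt2}\in J\right)-|J|\right|\lesssim\frac1{\sqrt{s\gamma}}.
  \]
\end{lemma}

\begin{proof}
  We may assume $\sigma:=\sqrt{s\gamma}\ge1$.
  Set $\psi(h):=\Expect\exp(\mathrm i\pi h\sqrt2\,\xi_1)$.
  By the Erd\H os--Tur\'an inequality \cite[Chapter~2, Theorem~2.5]{Kuipers/Niederreiter:1974},
  for any positive integer $H$ the left-hand side is
  \begin{equation}\label{eq:ET}
    \lesssim\frac1H+\sum_{h=1}^H\frac{|\psi(h)|^s}{h}.
  \end{equation}
  (The inequality is stated there for empirical measures;
  it extends to measures with finite support by approximating the weights by rational numbers.)
  With $t:=\pi h\sqrt2$,
  \[
    |\psi(h)|^2=1-4q_1(q_0+q_2)\sin^2(t/2)-4q_0q_2\sin^2t\le1-\gamma\sin^2t\le1-4\gamma d_h^2,
  \]
  where $d_h$ is the distance from $h\sqrt2$ to the nearest integer $j$.
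  Hence $|\psi(h)|^s\le\exp(-2\sigma^2d_h^2)\le(\sigma d_h)^{-2}$.

  We have $d_h=|2h^2-j^2|/(h\sqrt2+j)\ge1/(4h)$.
  Therefore, for a positive integer $T$,
  the points $0$ and $h\sqrt2$, $T\le h<2T$, of the circle are at least $1/(8T)$ apart, and
  \[
    \sum_{T\le h<2T}\frac{|\psi(h)|^s}{h}
    \le\frac{2}{T\sigma^2}\sum_{l=1}^\infty\left(\frac{8T}{l}\right)^2
    \lesssim\frac T{\sigma^2}.
  \]
  Take $H:=\lfloor\sigma\rfloor$ and sum over the powers of two $T\le H$.
  This shows that \eqref{eq:ET} is $\lesssim1/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Write $S_\KK:=\cup_{k\in\KK}S_k$,
  use the index $k$ in place of $D=z_{-S_k}$ in $\theta_D$ and $\hat G_D^\pm$,
  and set $A_k:=A_\BB(z_{-S_k},\cdot)$.
  For $z$ in a cell $C$, let $G^-(z)$ and $G^+(z)$ be the conditional probabilities, given $C$,
  of the sets $\{z'\mid z'\prec z\}$ and $\{z'\mid z'\preceq z\}$.
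  Let $C_0$ be the cell of the test observation and $F:=F_\BB(\cdot\mid x)$, so that
  \begin{equation}\label{eq:FG}
    F(y-)\le G^-(x,y)\le G^+(x,y)\le F(y).
  \end{equation}

  \emph{Step 1: sampling errors.}
  For the purposes of the proof only, take independent $\eta_i\sim U$ and set
  $V_i:=(1-\eta_i)G^-(z_i)+\eta_iG^+(z_i)$.
  Given the cell of $z_i$, $V_i$ is distributed as $U$.
  This is the uniformity of the randomized probability integral transform \cite{Ruschendorf:2009},
  applied first to $\phi(x_i)$ given an atom of the label and then to the label.
  For $S\subseteq\{1,\dots,n\}$ set
  \[
    e_C(S):=\sup_{t\in[0,1]}\Bigl|\left|\{i\in S\mid z_i\in C,\ V_i\le t\}\right|-|S|P(C)t\Bigr|.
  \]
  Lemma~\ref{lem:empirical} gives $\Expect e_C(S)^2\le16|S|P(C)$.
  Let $I$ be a measurable initial segment of $(C,\prec)$.
  Then $z_i\in I$ implies $V_i\le P(I\mid C)$, and $z_i\in C\setminus I$ implies $V_i\ge P(I\mid C)$.
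  Consequently,
  \begin{equation}\label{eq:segment}
    \bigl|\left|\{i\in S\mid z_i\in I\}\right|-|S|P(I)\bigr|\le e_C(S).
  \end{equation}
  Define
  \[
    \Delta_C:=\frac{6}{nP(C)}\Bigl(e_C(\{1,\dots,n\})+e_C(S_\KK)+\max_ke_C(S_k)\Bigr).
  \]
  Bounding the square of the maximum by the sum of squares, we get
  \begin{equation}\label{eq:Delta}
    \|\Delta_C\|_2\le72/\sqrt{nP(C)}.
  \end{equation}

  Let $S$ be the complement of $S_k$.
  Since $e_C(S)\le e_C(\{1,\dots,n\})+e_C(S_k)$ and $|S|\ge n/3$,
  we have $2e_C(S)/(|S|P(C))\le\Delta_C$.
  If $C$ contains no elements of $z_{-S_k}$, this gives $\Delta_C\ge2$.
  Otherwise, applying \eqref{eq:segment} to the numerator and denominator of $\hat G_k^\pm$
  gives $|\hat G_k^\pm-G^\pm|\le\Delta_C$ on $C$.
  In either case,
  \begin{equation}\label{eq:ideal}
    |A_k-u_k|\le\Delta_C\text{ on }C,
    \quad\text{where}\quad
    u_k:=(1-\theta_k)G^-+\theta_kG^+.
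  \end{equation}

  \emph{Step 2: the cells $C\ne C_0$.}
  For an atom $z$, let $n_k(z)$ be the number of its copies in the $k$th fold, and set
  \[
    \delta_z:=\sup_J\Bigl|\frac1n\sum_{k\in\KK}n_k(z)\II_{\{\theta_k(z)\in J\}}-wp_z|J|\Bigr|,
  \]
  $J$ ranging over the arcs.
  Let $\delta_C$ be the supremum of $\delta_z$ over the atoms in $C$ (zero if there are none).
  We claim that, for all $t\in[0,1]$,
  \begin{equation}\label{eq:cell}
    \Bigl|\frac1n\sum_{k\in\KK}\left|\{i\in S_k\mid z_i\in C,\ u_k(z_i)\le t\}\right|-wP(C)t\Bigr|
    \le P(C)\Delta_C+\delta_C.
  \end{equation}
  Indeed, all observations in the initial segment $I:=\{z\in C\mid G^+(z)\le t\}$ are counted,
  and those with $G^-(z_i)>t$ are not.
  This leaves at most one point of $C$, an atom $z$ with $G^-(z)\le t<G^+(z)$.
  Its copies in the $k$th fold are counted if and only if
  $\theta_k(z)\le t':=(t-G^-(z))/(G^+(z)-G^-(z))$.
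  The same decomposition of the event $\{z_1\in C,\ V_1\le t\}$ shows that $P(C)t=P(I)+p_zt'$,
  the last addend being absent if there is no such atom.
  Now \eqref{eq:cell} follows from \eqref{eq:segment} and the definition of $\delta_z$.
  Taking limits from the left, we see that it also holds with $u_k(z_i)<t$.

  By \eqref{eq:FG} and \eqref{eq:ideal}, for $z_i\in C$ we have
  \begin{align*}
    A_k(z_i)\le A_k(x,y)&\Longrightarrow u_k(z_i)\le F(y)+\Delta_{C_0}+\Delta_C,\\
    u_k(z_i)<F(y-)-\Delta_{C_0}-\Delta_C&\Longrightarrow A_k(z_i)<A_k(x,y).
  \end{align*}
  Therefore, the contribution of $C$ to either of the two middle terms of \eqref{eq:sandwich} lies in
  \begin{equation}\label{eq:contribution}
    \bigl[wP(C)F(y-)-\epsilon_C,\ wP(C)F(y)+\epsilon_C\bigr],
  \end{equation}
  where $\epsilon_C:=P(C)(\Delta_{C_0}+2\Delta_C)+\delta_C$.

  \emph{Step 3: the cell $C_0$.}
  Here the term $\delta_C$ can be avoided, which will matter when one atom carries nearly all the mass.
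  Suppose $C_0$ contains an element of $z_{-S_k}$.
  For $z,z'\in C_0$,
  \[
    A_k(z')\le A_k(z)\Longrightarrow\hat G_k^-(z')\le\hat G_k^-(z)\text{ and }\hat G_k^+(z')\le\hat G_k^+(z).
  \]
  This is clear if $z'\preceq z$.
  If $z\prec z'$, the chain $A_k(z)\le\hat G_k^+(z)\le\hat G_k^-(z')\le A_k(z')$ must consist of equalities.
  As $\sqrt2$ is irrational, $\hat G_k^-<A_k<\hat G_k^+$ at every element of $z_{-S_k}$.
  So neither $z$ nor $z'$ is such an element, and all four values of $\hat G_k^\pm$ coincide.

  It follows that, for $z_i\in C_0$,
  \begin{align*}
    A_k(z_i)\le A_k(x,y)&\Longrightarrow G^+(z_i)\le F(y)+2\Delta_{C_0},\\
    G^-(z_i)<F(y-)-2\Delta_{C_0}&\Longrightarrow A_k(z_i)<A_k(x,y).
  \end{align*}
  These implications are trivial if $C_0$ contains no elements of $z_{-S_k}$, since then $\Delta_{C_0}\ge2$.
  For $t\in[0,1]$, the subsets $\{G^+\le t\}$ and $\{G^-<t\}$ of $C_0$ are initial segments,
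  and by the uniformity of $V_i$ their conditional probabilities are at most $t$ and at least $t$, respectively.
  Hence \eqref{eq:segment} gives \eqref{eq:contribution} for $C=C_0$ with $\epsilon_{C_0}:=3P(C_0)\Delta_{C_0}$.

  Summing over the cells, we obtain \eqref{eq:sandwich} with
  \[
    \epsilon:=\Delta_{C_0}+2\sum_CP(C)\Delta_C+\sum_{C\ne C_0}\delta_C.
  \]
  The cell $C_0$ is independent of the training sequence, and $\sum_C\sqrt{P(C)}\le\sqrt M$.
  So, by \eqref{eq:Delta}, the first two addends have $L^2$ norms $\lesssim\sqrt{M/n}$.

  \emph{Step 4: the atoms.}
  It remains to bound $\sum_{C\ne C_0}\delta_C$.
  This sum is empty if $P$ is concentrated at one point, so let $z$ be an atom with $p_z<1$.
  Set $\xi_i:=\II_{\{z_i\prec z\}}+\II_{\{z_i\preceq z\}}$.
  In the notation of Lemma~\ref{lem:rotation},
  $q_0=\Prob(z_1\succ z)$, $q_1=p_z$, $q_2=\Prob(z_1\prec z)$,
  and $\gamma=\gamma_z$ satisfies
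  \begin{equation}\label{eq:gamma}
    \gamma_z\ge\tfrac12(1-p_z)\bigl(p_z+\min(q_0,q_2)\bigr)>0.
  \end{equation}
  Modulo 1 we have
  \[
    \theta_k(z)=\frac1{\sqrt2}\sum_{i=1}^n\xi_i-\zeta_k,
    \quad\text{where}\quad
    \zeta_k:=\frac1{\sqrt2}\sum_{i\in S_k}\xi_i.
  \]
  The first sum does not depend on $k$, and the family of arcs is invariant under rotations and reflections.
  So $\delta_z$ does not change if we replace $\theta_k(z)$ by $\zeta_k$,
  and the pairs $(n_k(z),\zeta_k)$ are independent.

  Write $\delta_z\le\delta'_z+b_z$,
  where $\delta'_z$ is the supremum over $J$ of the deviation of
  $n^{-1}\sum_{k\in\KK}n_k(z)\II_{\{\zeta_k\in J\}}$ from its mean,
  and $b_z$ is the supremum of the deviation of the mean from $wp_z|J|$.
  As a subset of $[0,1)$, an arc is an interval or the complement of one.
  Lemma~\ref{lem:empirical}, applied to the fractional parts of the $\zeta_k$, therefore gives
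  \[
    \Expect(\delta'_z)^2\lesssim\frac1{n^2}\sum_k\left(|S_k|p_z+|S_k|^2p_z^2\right)\le\frac{p_z}n+\frac{2p_z^2}K.
  \]
  Bounding the square of each supremum by the sum of squares and using the Cauchy--Schwarz inequality, we obtain
  \begin{equation}\label{eq:fluctuation}
    \Bigl\|\sum_C\sup_{z\in C}\delta'_z\Bigr\|_2
    \lesssim\sum_C\sqrt{\frac{P(C)}n+\frac{P(C)\max_{z\in C}p_z}K}
    \le\sqrt{\frac Mn}+\sqrt{\frac\kappa K}.
  \end{equation}

  For the mean, conditioning on $z_i=z$ for each $i\in S_k$ shows that
  \[
    \Expect n_k(z)\II_{\{\zeta_k\in J\}}
    =|S_k|\,p_z\Prob\left(\frac{1+\xi_1+\dots+\xi_{|S_k|-1}}{\sqrt2}\in J\right).
  \]
  The last probability differs from $|J|$ by $\lesssim\sqrt{K/(n\gamma_z)}$.
  If $|S_k|\ge2$, this follows from Lemma~\ref{lem:rotation} and $|S_k|-1\ge(|S_k|+1)/3\ge n/(3K)$;
  if $|S_k|=1$, it is trivial since $n<2K$.
  Thus $b_z\lesssim p_z\sqrt{K/(n\gamma_z)}$.
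  As $\Prob(C_0\ne C)\le1-p_z$ for each $z\in C$, \eqref{eq:gamma} implies
  \begin{equation}\label{eq:bias}
    \Bigl\|\sum_{C\ne C_0}\sup_{z\in C}b_z\Bigr\|_2
    \le\sum_C\sup_{z\in C}b_z\sqrt{1-p_z}
    \lesssim\sqrt{\frac Kn}\sum_C\sup_{z\in C}\frac{p_z}{\sqrt{p_z+\min(q_0,q_2)}},
  \end{equation}
  where $q_0$ and $q_2$ depend on $z$.
  Choose any one atom $z$ in each cell that has atoms.
  The corresponding intervals $(q_2,q_2+p_z)$ are disjoint,
  their union $E\subseteq[0,1]$ has measure at most $\kappa$,
  and on each of them $\min(t,1-t)\le p_z+\min(q_0,q_2)$.
  So the sum of the fractions in \eqref{eq:bias} over the chosen atoms is at most
  \[
    \int_E\frac{\dd t}{\sqrt{\min(t,1-t)}}\le2\int_0^{\kappa/2}\frac{\dd t}{\sqrt t}=2\sqrt{2\kappa}.
  \]
  Hence \eqref{eq:bias} is $\lesssim\sqrt{\kappa K/n}$.
  Together with \eqref{eq:fluctuation}, this proves \eqref{eq:epsilon}.
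\end{proof}

\section{Gaps in conformal predictive distributions}
\label{sec:gaps}

Fix two different objects $x^0$ and $x^1$.
For $\rho\in(0,1)$, let $P_\rho$ produce the observation $z^0:=(x^0,0)$ with probability $1-\rho$,
and otherwise produce $(x^1,y)$ with $y\sim U$.
Under $P_\rho$, we measure the error of a system $Q$ at the object $x^1$ by
\[
  L(Q):=\Expect\int_0^1\bigl(Q(z_1,\dots,z_n,(x^1,y),\tau)-y\bigr)^2\dd y,
\]
where the expectation also covers $\tau$ and the random numbers $\omega_i$.

Consistency for $P_\rho$ implies $L(Q)\to0$.
Indeed, for a continuous $f:\R\to[0,1]$ we have $\int f\dd\bar Q_n\le Q_n(y)$ if $f$ vanishes on $[y,\infty)$,
and $\int f\dd\bar Q_n\le1-Q_n(y)$ if $f$ vanishes on $(-\infty,y]$.
So, given $x_{n+1}=x^1$, $Q_n(y)\to y$ in probability for each $y\in[0,1]$,
and we can apply the bounded convergence theorem.

It will be enough to consider $\tau=1$.
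Set $q(y):=Q(z_1,\dots,z_n,(x^1,y),1)$.
Since $Q$ is affine in $\tau$ and $\int_0^1((1-\tau)a+\tau b)^2\dd\tau=(a^2+ab+b^2)/3\ge b^2/4$,
\begin{equation}\label{eq:tau}
  L(Q)\ge\frac14\Expect\int_0^1(q(y)-y)^2\dd y.
\end{equation}

\begin{proposition}\label{prop:gap}
  Let $p:=(1-\rho)\lambda_n$.
  Under $P_\rho$, every SCPS satisfies $L(Q)\gtrsim p^3$, and every $K$-fold CCPS satisfies
  \[
    L(Q)\gtrsim\max\bigl(p/K,\ p^{\lceil n/K\rceil}\bigr)^3.
  \]
\end{proposition}

\begin{proof}
  We have $q=(1+g_1+\dots+g_N)/(N+1)$, where $N=n-m$ for an SCPS, $N=n$ for a CCPS,
  and each $g_i$ is the indicator function of the set of $y$
  for which the test score is at least a given calibration score.
  All $g_i$ are increasing.
  If $j$ of them coincide, the range of $q$ misses an open subinterval of $[0,1]$ of length $a:=j/(N+1)$:
  either the common function is constant, and then $q\le1-a$ or $q\ge a$ everywhere,
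  or $q$ jumps by at least $a$ where the common function does.
  Integrating over this subinterval gives $\int_0^1(q(y)-y)^2\dd y\ge a^3/12$.
  By \eqref{eq:tau} and Jensen's inequality, $L(Q)\gtrsim(\Expect j/N)^3$.

  Let $z^*$ be $z^0$ extended by a most probable value of $\omega$; its probability is $p$.
  The copies of $z^*$ in one calibration set have the same $g_i$.
  This gives $\Expect j/N=p$ for an SCPS and, if we use a largest fold, $\Expect j/N\ge p/K$ for a CCPS.

  For the remaining bound, choose a size $s\le\lceil n/K\rceil$
  such that the folds of size $s$ contain at least $n/2$ observations in total.
  Consider those of them that consist entirely of copies of $z^*$.
  Their complements are equal as multisets, and so all their elements have the same $g_i$.
  This gives $\Expect j/N\ge p^s/2$.
\end{proof}

\section{Criteria of universality}
\label{sec:universality}

We can now prove our main result.

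\begin{theorem}\label{thm:main}
  Fix any sequence of probability measures $\mu_n$ on $[0,1]$ and any sequence $K_n\in\{2,\dots,n\}$.
  \begin{itemize}
  \item[(a)] The class of SCPS is universal if and only if $\lambda_n\to0$.
  \item[(b)] The class of CCPS with $K_n$ folds is universal if and only if $\lambda_n(1/K_n+K_n/n)\to0$.
  \end{itemize}
  In particular, deterministic CCPS are universal if and only if $K_n\to\infty$ and $n/K_n\to\infty$.
\end{theorem}

\begin{proof}
  We start with necessity.
  If $\lambda_n\not\to0$, Proposition~\ref{prop:gap} shows that $L(Q)\not\to0$ under $P_{1/2}$
  for every SCPS, whatever the choice of $m=m_n$.
  If the condition in (b) fails, there is a subsequence along which $\lambda_n$ is bounded away from 0
  and one of $K_n$ and $n/K_n$ is bounded.
  The same proposition then shows that $L(Q)\not\to0$ for every CCPS.
  In both cases no system in the class is consistent for $P_{1/2}$.

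  For sufficiency, let $\BB_m$ consist of the preimages under $\phi$
  of the dyadic subintervals of $[0,1)$ of length $2^{-\lfloor\log_4m\rfloor}$.
  These partitions are nested, $\BB_m$ has at most $\sqrt m$ elements,
  and together they generate the $\sigma$-algebra of $\mathbf X$
  (a Borel injection between standard Borel spaces is an isomorphism onto its image).
  For $D$ of length $m$, let $A(D,\cdot)$ be the conformity measure \eqref{eq:A}
  on the object space $\mathbf X\times[0,1]$ partitioned into the sets $B\times[0,1]$, $B\in\BB_m$.
  An extended observation in a cell of probability $P(C)$ has mass at most $\lambda_nP(C)$,
  and so $\kappa\le\lambda_n$ for all these partitions.

  In case (a), take $m:=\lfloor n/2\rfloor$ and $H_n:=F_{\BB_m}(\cdot\mid x_{n+1})$, and use \eqref{eq:sandwich-Q}.
  In case (b), the complements of the folds have at most two sizes $m,m'\in[n/3,n]$.
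  Apply Theorem~\ref{thm:upper} separately to the folds of each size, add the resulting inequalities,
  and set
  \[
    H_n:=wF_{\BB_m}(\cdot\mid x_{n+1})+(1-w)F_{\BB_{m'}}(\cdot\mid x_{n+1}),
  \]
  $w$ being the weight of the first group of folds.
  In both cases $H_n(y-)-\epsilon_n\le Q_n(y)\le H_n(y)+\epsilon_n$ for all $y$,
  where $\Expect\epsilon_n^2\to0$ by \eqref{eq:epsilon} and our assumption.
  Hence $|Q_n(y+)-H_n(y)|\le\epsilon_n$ for all $y$.

  Let $f$ be continuous and $|f|\le1$.
  By L\'evy's martingale convergence theorem,
  $\int f\dd H_n-\Expect(f(y_{n+1})\mid x_{n+1})\to0$ in $L^1$.
  Given $T,\delta>0$, approximate $f$ on $(-T,T]$ to within $\delta$
  by a finite sum $\sum_ja_j\II_{(t_{j-1},t_j]}$ vanishing outside $(-T,T]$.
  Then
  \[
    \left|\int f\dd\bar Q_n-\int f\dd H_n\right|
    \le2\delta+2\epsilon_n\Bigl(1+\sum_j|a_j|\Bigr)+2\bigl(1-H_n(T)+H_n(-T)\bigr).
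  \]
  The expectation of the last addend is $2\Prob(y_1\notin(-T,T])$.
  Letting $n\to\infty$, then $\delta\to0$ and $T\to\infty$, we obtain consistency for an arbitrary $P$.
\end{proof}

\begin{remark}
  The proof gives more than is stated.
  One conformity measure works for all $(\mu_n)$ and $(K_n)$ satisfying the criteria.
  It works for every fixed $\tau$ and every fixed split into folds,
  and so a universally consistent CCPS does not need any coin tosses at all.
  If $P$ has no atoms, then $\kappa=0$, and the SCPS and CCPS constructed above are consistent for $P$
  for all $(\mu_n)$ and $(K_n)$.
  In the other direction, the single measure $P_{1/2}$ defeats all systems violating the criteria,
  even if their conformity measures depend on $n$ and are tailored to $P_{1/2}$.
\end{remark}

\begin{remark}
  Full conformal predictive systems \cite{Vovk/etal:2019} with deterministic conformity measures
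  are not universal either, so that randomization is essential in \cite[Theorem~31]{Vovk:2019}.
  For them $q(y)$ is the fraction of the $n+1$ scores that do not exceed the test score,
  and \eqref{eq:tau} still holds.
  If the training sequence contains $j$ copies of $z^0$, these copies have equal scores,
  and so, for each $y$, either $q(y)\ge j/(n+1)$ or $q(y)\le1-j/(n+1)$.
  Under $P_{1/4}$ the range of $q$ thus misses $(1/3,2/3)$ with probability tending to 1, and $L(Q)\not\to0$.
\end{remark}

\section{Optimal rates for the continuous ranked probability score}
\label{sec:CRPS}

Proposition~\ref{prop:gap} gives a lower bound of order $K^{-3}$ where Theorem~\ref{thm:upper} has $K^{-1}$.
Our conformity measure puts an atom in essentially independent places in different folds,
and one might hope to do better by making these places evenly spaced.
We will see that the folds cannot be coordinated in this way.
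The reason is the following combinatorial fact,
which is in the spirit of the characterization of Boolean affine functions on a slice of the cube
(cf.\ \cite{Filmus:2016}).

\begin{lemma}\label{lem:quarters}
  Let the elements of a nonempty finite set $\Omega$ be divided into kinds,
  with $4a_j$ elements of kind $j$, where each $a_j\ge2$ is an integer.
  Call a subset of $\Omega$ a \emph{quarter} if it has $a_j$ elements of kind $j$ for every $j$.
  There is no $\{0,1\}$-valued function $v$ on the quarters such that $v(T_1)+\dots+v(T_4)=2$
  for all partitions of $\Omega$ into quarters $T_1,\dots,T_4$.
\end{lemma}

\begin{proof}
  Suppose $v$ is such a function.
  When two disjoint quarters exchange two elements of the same kind, the sum of their values does not change,
  since the rest of $\Omega$ can be split into two quarters.

  Take a partition $T_1,\dots,T_4$ with values $1,1,0,0$.
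  Exchange the elements of $T_1$ and $T_3$, one pair of the same kind at a time,
  until the two sets have changed places.
  At some step their values change from $(1,0)$ to $(0,1)$.
  Let $T_1$ and $T_3$ now denote the two quarters just before that step,
  and let $b\in T_1$ and $b'\in T_3$ be the elements exchanged.
  Replacing $b'$ by $b$ increases $v(T_3)$ by 1.
  So replacing $b$ by $b'$ decreases by 1 the value of any quarter that contains $b$ and is disjoint from $T_3$.
  After modifying $T_2$ and $T_4$ in the same way, we find $c\in T_2$ and $c'\in T_4$ such that
  replacing $c$ by $c'$ decreases by 1 the value of any quarter that contains $c$ and is disjoint from $T_4$.

  As all $a_j\ge2$, some quarter inside $T_1\cup T_2$ contains both $b$ and $c$.
  Making the two replacements in turn decreases its value by 2, which is impossible.
\end{proof}

\begin{proposition}\label{prop:K}
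  Under $P_\rho$ with $\rho:=2^{-33}$, every deterministic $K$-fold CCPS satisfies $L(Q)\gtrsim1/K$.
\end{proposition}

\begin{proof}
  If $K<128$ or $n<2K$, Proposition~\ref{prop:gap} gives $L(Q)\gtrsim1$.
  So let $K\ge128$ and $n\ge2K$.
  Divide the folds by their size into two classes (one of which may be empty),
  and let $w$ be the fraction of the observations in the first class.
  The set of $y\in[0,1]$ with $\dist(y,\{0,w,1-w,1\})\ge1/10$ has measure at least $2/5$.
  By \eqref{eq:tau}, it suffices to show that $\Expect(q(y)-y)^2\gtrsim1/K$ for each such $y$.
  Fix $y$; we may assume $\Expect|q(y)-y|\le1/40$.

  Call an observation \emph{rare} if it is different from $z^0$,
  and define the \emph{vote} of a set $S$ of indices as
  \[
    v(S):=\II_{\{A(z_{-S},z^0)\le A(z_{-S},(x^1,y))\}}.
  \]
  Then
  \begin{equation}\label{eq:vote}
    \bigl|N_S^\le(y)-|S|v(S)\bigr|\le\left|\{i\in S\mid z_i\text{ is rare}\}\right|.
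  \end{equation}

  First we check that the votes must be divided.
  For each of the two classes, take the smaller of the number of its folds voting 0 and the number voting 1,
  and denote the results $\nu_1$ and $\nu_2$.
  Reversing these minority votes would make $\sum_k|S_k|v(S_k)/n$ an element of $\{0,w,1-w,1\}$.
  By \eqref{eq:vote},
  \[
    \frac1{10}\le\Expect|q(y)-y|+\frac1n+\rho+\frac2K\Expect(\nu_1+\nu_2).
  \]
  As $1/n$ and $\rho$ are at most $1/256$,
  one of the classes has minority count $\nu$ with $\Expect\nu\ge K/64$.
  Let it consist of $K'$ folds of size $s$; then $K'\ge K/32\ge4$ and $s\ge2$.
  The votes of these folds are exchangeable, since the observations are IID and $A$ ignores their order.
  So any four given folds in this class have votes $1,1,0,0$ with probability
  \[
    \Expect\frac{\nu(\nu-1)(K'-\nu)(K'-\nu-1)}{K'(K'-1)(K'-2)(K'-3)}
    \ge\frac{\Expect\max(\nu-1,0)^4}{K^4}
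    \ge2^{-28},
  \]
  by Jensen's inequality.
  Form $\lfloor K'/4\rfloor\ge K/256$ disjoint quadruples of folds in this class.
  Call a quadruple \emph{good} if its votes are $1,1,0,0$ and it contains at most $s/4$ rare observations.
  By Markov's inequality, each quadruple is good with probability at least $2^{-28}-16\rho=2^{-29}$.

  Now cut each fold in each quadruple into \emph{pieces}, in a way that does not depend on the data.
  If $s$ is even, use two pieces of size $s/2$, both of the first kind.
  If $s$ is odd, use three singletons, of the first kind,
  and, unless $s=3$, two pieces of size $(s-3)/2$, of the second kind.
  The pieces of a quadruple form a set $\Omega$ as in Lemma~\ref{lem:quarters}, with at most 20 elements.
  Independently for each quadruple, and independently of the data,
  choose uniformly at random an ordered partition of its pieces into quarters;
  there are at most $4^{20}$ of them.
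  Use these quarters as new folds, keeping the folds outside the quadruples.
  The value $q'(y)$ computed from the new folds has the same distribution as $q(y)$.

  Condition on $z_1,\dots,z_n$.
  Then $(n+1)q'(y)$ is a constant plus a sum of independent random variables $W$, one for each quadruple,
  $W$ being the sum of $N_S^\le(y)$ over its four new folds $S$.
  For a good quadruple, the votes sum to 2 for the original partition
  and, by Lemma~\ref{lem:quarters}, to a different integer for some other partition.
  By \eqref{eq:vote}, the two corresponding values of $W$ differ by at least $s-2(s/4)=s/2$.
  Each has probability at least $4^{-20}$, and so the conditional variance of $W$ is at least $4^{-20}s^2/8$.
  Adding the variances and taking expectations,
  \[
    \Expect(q(y)-y)^2\ge\frac1{(n+1)^2}\cdot\frac K{256}\cdot2^{-29}\cdot\frac{4^{-20}s^2}8\gtrsim\frac1K,
  \]
  because $s\ge n/(2K)$.
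\end{proof}

In the rest of this section $\mathbf X=[0,1]^d$.
For $\beta\in(0,1]$, let $\mathcal H_{\beta,d}$ be the class of all $P$ on $[0,1]^d\times[0,1]$
for which a version $F(y\mid x)$ of the conditional distribution function of the label satisfies
\[
  \int_0^1\bigl(F(y\mid x)-F(y\mid x')\bigr)^2\dd y\le\|x-x'\|_\infty^{2\beta}
\]
for all $x$ and $x'$.
This is a version for bounded labels of the class studied in \cite{Pic/etal:2023}.
The CRPS of $Q_n$ on $[0,1]$ is $\int_0^1(Q_n(y)-\II_{\{y\ge y_{n+1}\}})^2\dd y$.
Its expectation exceeds that of the ideal forecast $F(\cdot\mid x_{n+1})$ by
\[
  R(Q,P):=\Expect\int_0^1\bigl(Q_n(y)-F(y\mid x_{n+1})\bigr)^2\dd y.
\]
Let $\asymp$ stand for equality to within positive factors depending only on $\beta$ and $d$.

\begin{theorem}\label{thm:minimax}
  For all $n\ge2$ and $K\in\{2,\dots,n\}$,
  \begin{equation}\label{eq:minimax}
    \inf_Q\sup_{P\in\mathcal H_{\beta,d}}R(Q,P)\asymp n^{-2\beta/(2\beta+d)}+\frac1K+\frac Kn,
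  \end{equation}
  where $Q$ ranges over the deterministic $K$-fold CCPS.
  If instead $Q$ ranges over the SCPS, or over the $K$-fold CCPS, randomized with $\mu_n=U$,
  then \eqref{eq:minimax} holds without the last two addends.
\end{theorem}

\begin{proof}
  Set $N:=\lceil n^{1/(2\beta+d)}\rceil$.
  For the upper bounds, let $\BB$ be the partition into $M=N^d$ cubes of side $1/N$.
  By Jensen's inequality, $\int_0^1(F_\BB(y\mid x)-F(y\mid x))^2\dd y\le N^{-2\beta}$.
  By \eqref{eq:sandwich-Q}, $|Q_n(y)-F_\BB(y\mid x_{n+1})|\le\epsilon'$ for all but countably many $y$.
  It remains to apply \eqref{eq:epsilon},
  with $\kappa\le1$ in the deterministic case and $\kappa=0$ when $\mu_n=U$.

  For the lower bounds it suffices to treat the three addends separately.
  Take $x^0:=(0,\dots,0)$ and $x^1:=(1,0,\dots,0)$.
  Then $P_\rho\in\mathcal H_{\beta,d}$,
  as shown by the version $F(y\mid x):=1-t+ty$, $y\in[0,1]$, where $t$ is the first coordinate of $x$.
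  Clearly, $R(Q,P_\rho)\ge\rho L(Q)$.
  Proposition~\ref{prop:K} gives the addend $1/K$.
  Next take $s:=\lceil n/K\rceil$ and $\rho:=1/(2s)$.
  Then $(1-\rho)^s\ge1/2$, so that $L(Q)\gtrsim1$ by Proposition~\ref{prop:gap}, and $R(Q,P_\rho)\gtrsim K/n$.

  The first addend is a lower bound for all prediction methods, randomized or not
  (cf.\ \cite{Pic/etal:2023}); we recall Assouad's argument \cite[Chapter~2]{Tsybakov:2009}.
  Let the object be uniform on the grid $\{1/N,\dots,1\}^d$,
  and let the label be 1 with probability $1/2+\sigma_xb$ and 0 otherwise,
  where $b:=N^{-\beta}/4$ and $\sigma_x\in\{-1,1\}$.
  This probability is $\beta$-H\"older with constant 1 on the grid
  and extends to such a function $[0,1]^d\to[0,1]$, so all these measures are in $\mathcal H_{\beta,d}$.
  If two sign vectors differ at one point,
  the Kullback--Leibler divergence between the distributions of the training sequence
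  is at most $nN^{-d}\cdot4b^2/(1/4-b^2)\le4/3$.
  By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$.
  At that point the two values of $F(y\mid x)$, $y\in[0,1)$, differ by $2b$,
  and so the average of the two mean squared errors is at least $(1-\sqrt{2/3})b^2$.
  The average of $R(Q,P)$ over all sign vectors therefore has the same lower bound.
\end{proof}

According to Theorem~\ref{thm:minimax}, $K\asymp\sqrt n$ is an optimal number of folds
for deterministic CCPS for all $\beta$ and $d$.
They attain the unrestricted minimax rate exactly when the order of $K$
is at least $n^{2\beta/(2\beta+d)}$ and at most $n^{d/(2\beta+d)}$.
Such $K$ exist if $2\beta\le d$, in particular whenever $d\ge2$.
If $2\beta>d$, their best rate is $n^{-1/2}$, which is strictly worse than that of randomized systems.

\section{Validity without randomization}
\label{sec:validity}

Unlike SCPS, CCPS are not guaranteed to output a uniformly distributed value at the true label
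\cite[Appendix~A]{Vovk:2015}.
For deterministic CCPS, universal consistency rules out this property even in the limit.

\begin{proposition}\label{prop:validity}
  If a deterministic CCPS is consistent for $P_{1/2}$,
  then under $P_{1/2}$ the distribution of $Q_n(y_{n+1})$ does not converge weakly to $U$.
\end{proposition}

\begin{proof}
  By Proposition~\ref{prop:gap}, $K/n\to0$.
  Let $\pi_k\sim U$ be the value \eqref{eq:SCPS} for $S=S_k$ and $(x,y)=z_{n+1}$.
  Set $\bar\pi:=\sum_kw_k\pi_k$, where the weights $w_k:=(|S_k|+1)/(n+K)$ sum to 1.
  As in \cite[Section~4]{source}, $(n+K)\bar\pi=(n+1)Q_n(y_{n+1})+(K-1)\tau$,
  and so $|\bar\pi-Q_n(y_{n+1})|\le K/n$.
  Given $x_{n+1}=x^1$, we therefore have $\bar\pi-y_{n+1}\to0$ in $L^2$,
  whereas $\|\pi_k-y_{n+1}\|_2\gtrsim1$ for each $k$ by Proposition~\ref{prop:gap}.
  Hence
  \[
    \frac13-\Expect\bar\pi^2=\sum_kw_k\Expect(\pi_k-\bar\pi)^2\gtrsim1
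  \]
  for large $n$, and $\Expect Q_n(y_{n+1})^2$ does not tend to $1/3$.
\end{proof}

This failure is caused by the way \eqref{eq:CCPS} assigns a value at a jump of the predictive distribution function.
The calibration of a distribution function with jumps is usually assessed
by the randomized probability integral transform \cite{Gneiting/Ranjan:2013},
in our case $(1-\eta)Q_n(y_{n+1}-)+\eta Q_n(y_{n+1}+)$ with an independent $\eta\sim U$.
For the CCPS based on $A_\BB$, \eqref{eq:sandwich-Q} shows that this is within $\epsilon'$ of
\[
  (1-\eta)F_\BB(y_{n+1}-\mid x_{n+1})+\eta F_\BB(y_{n+1}\mid x_{n+1}),
\]
which is distributed exactly as $U$.
In this sense the system is approximately calibrated under every $P$,
with mean squared error $\lesssim M/n+1/K+K/n$.

\section{Conclusion}
\label{sec:conclusion}

We have found necessary and sufficient conditions for the universality of SCPS and CCPS
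in terms of the amount of randomization and the number of folds.
Of the three versions of conformal predictive systems, full, split, and cross-conformal,
only the last remains universal with deterministic conformity measures,
and the price it pays in the minimax excess CRPS is of order $1/K+K/n$.

Our lower bounds are worst-case statements about distributions with atoms, and their constants are very small.
They do not contradict the good empirical performance of five to ten folds reported in \cite{source}.
It would be useful to have realistic constants
and to find the optimal rates for intermediate randomization, $0<\lambda_n<1$,
where we only have the upper bound of Theorem~\ref{thm:upper} and the lower bound of Proposition~\ref{prop:gap}.
Another natural question is whether the rotation in \eqref{eq:A} can be combined,
at the same price, with underlying algorithms other than histograms.

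\end{document}
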